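\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[table]{xcolor}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Wp}{\mathcal{W}_p}
\DeclareMathOperator{\best}{best}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\new}{\cellcolor{blue!15}}

\title{The Price of Equity with Congruent Valuations\\ and Few Agent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{price of equity} is the worst-case loss in welfare caused by requiring equitability up to one good (EQ1). For normalised binary additive valuations and every $p$-mean welfare with $p\le 1$, it is known to be bounded in terms of the number $r$ of agent types. Binary additive valuations are normalised exactly when they are \emph{congruent}, that is, identical up to a renaming of the goods. We ask whether congruence is enough for such a bound when valuations are neither binary nor additive.

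For monotone subadditive valuations, the answer is yes for $p\in[0,1]$ and no for every finite $p<0$. For $p\in[0,1]$ and $r\ge2$, the price is $\Theta(r(p+1/\log r))$, within an absolute constant of the binary additive price. For congruent additive valuations, $r$ can be replaced by the rank of the valuation matrix. For fixed $p<0$, the price is unbounded already with two types, and with $n$ agents and $3\le r\le n$ types it is $\Theta(\min\{(rn)^{1/(1-p)},n^{1/|p|},n\})$. Congruent matroid rank valuations have exactly the binary additive price for every real $p\le1$. For $p\le0$, we assume that all agents can simultaneously receive positive value.
\end{abstract}

\section{Introduction}

Treating agents equally can be expensive: if a few of them are hard to satisfy, then everyone else has to be held back. In the division of indivisible goods, this expense is measured by the \emph{price of equity} (PoE). It is the worst-case ratio between the best welfare of any allocation and the best welfare of an allocation that is \emph{equitable up to one good} (EQ1). We measure welfare by the $p$-mean of the agents' values, which gives utilitarian welfare at $p=1$, Nash welfare at $p=0$, and egalitarian welfare as $p\to-\infty$.

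\citet{BMSV23} showed that the price can be governed by the number $r$ of \emph{agent types}, that is, of distinct valuations, rather than by the number $n$ of agents. Their agents have binary additive valuations that are \emph{normalised}, meaning that everyone has the same value for the set of all goods. For fixed $p$, the PoE is then $\Theta(r)$ if $p\in(0,1]$, $\Theta(r/\log r)$ if $p=0$, and $\Theta(r^{1/(1-p)})$ if $p<0$. They also showed that two types of normalised binary submodular valuations can force a utilitarian price of $n/6$. This suggests that bounds in terms of $r$ are peculiar to binary additive valuations.

There is another possible explanation. Normalised binary additive agents all approve the same number of goods, so their valuations are the same up to a renaming of the goods. We call such valuations \emph{congruent}. Congruent agents can disagree completely about which goods are desirable, but they express their preferences on a common scale, which is a natural assumption when their values are to be compared with one another. For additive valuations, congruence is the familiar model in which agents rank the goods and a common scoring vector, such as Borda or approval, converts ranks to values. For binary submodular valuations, it says that the agents' matroids are isomorphic.

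Beyond the binary additive case, congruence is stronger than normalisation, and the two matroids in the example of \citet{BMSV23} are not isomorphic. This leads to our question.
\begin{quote}
\emph{Is the price of equity bounded in terms of the number of agent types whenever the valuations are congruent?}
\end{quote}
We answer it for subadditive valuations and every $p\le1$.

\subsection*{Our Contributions and Techniques}

Table~\ref{tab:results} summarises the results. All valuations are monotone. For $p\le0$, we consider instances in which all agents can simultaneously receive positive value; Appendix~\ref{app:zero} removes this assumption from Theorems~\ref{thm:main} and~\ref{thm:matroid}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{PoE} & Binary additive & Binary submodular & Additive or subadditive\\
\hline
$p\in(0,1]$ & $\Theta(r)$ & \new $\Theta(r)$ & \new $\Theta(r)$\\
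\hline
$p=0$ & $\Theta(r/\log r)$ & \new $\Theta(r/\log r)$ & \new $\Theta(r/\log r)$\\
\hline
$-\infty<p<0$ & $\Theta(r^{1/(1-p)})$ & \new $\Theta(r^{1/(1-p)})$ & \new $\Theta(\min\{(rn)^{1/(1-p)},n^{1/|p|},n\})$\\
\hline
\end{tabular}
\caption{The PoE for congruent valuations, with $p$ fixed and $r\ge3$. The last entry is for at most $n$ agents, where $n\ge r$; the others allow any number of agents. The unshaded column is due to \citet{BMSV23}.}
\label{tab:results}
\end{table}

Our benchmark is a function that arises in the analysis of \citet{BMSV23}. For $s>0$, let
\begin{equation}\label{eq:phi}
\Phi_p(s):=\sup_{t>0}\left(\frac{t+s\,t^p}{t+s}\right)^{1/p}\quad(p\ne0),\qquad \Phi_0(s):=\sup_{t>0}\,t^{s/(t+s)} .
\end{equation}
A variant of their construction shows that binary additive instances with $r$ types have PoE at least $\Phi_p(r-1)$ (Proposition~\ref{prop:binary}). Our main result is that, from Nash to utilitarian welfare, congruent subadditive valuations are never more than a constant factor worse.

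\begin{restatable}[\textbf{Nash to utilitarian welfare}]{theorem}{thmmain}\label{thm:main}
Let $p\in[0,1]$. An instance with congruent subadditive valuations and $r$ agent types has PoE at most
\[
252\,\Phi_p(36r)=O\!\left(r\left(p+\frac1{\ln(r+1)}\right)\right),
\]
where the implied constant is absolute. If the valuations are additive, $r$ can be replaced by the rank of the instance. If every single good has value $0$ or $1$, the bound $252\,\Phi_p(36r)$ also holds for $p<0$.
\end{restatable}

For $r\ge2$ we have $\Phi_p(36r)\le72\,\Phi_p(r-1)$, so the theorem is tight up to an absolute constant, which we have not tried to optimise. The statement about rank extends a bound that \citet{BMSV23} proved for binary values and $p=1$.

The main step of the proof is to raise the poorest agents before cutting down the others. We use maximin shares to choose a level $\tau$ and a group of $d$ agents, each of whom loses only a constant factor if she is given value $\tau$ together with her best good. The group is small enough that its members can be raised to a constant fraction of $\tau$. It is also large enough that, by congruence, no type can form $6d$ disjoint bundles worth more than $\tau$. The second property limits the total loss of the remaining agents.

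For $p<0$, the number of types no longer bounds the price.

\begin{theorem}[\textbf{Below Nash welfare}]\label{thm:negative}
Fix a real $p<0$ and let $3\le r\le n$. For congruent subadditive valuations with at most $n$ agents and at most $r$ types, where all agents can simultaneously receive positive value, the PoE is
\[
\Theta\!\left(\min\left\{(rn)^{1/(1-p)},\ n^{1/|p|},\ n\right\}\right).
\]
With two types it is $\Omega(n^{1/(2-2p)})$. The constants depend only on $p$, and both lower bounds hold for additive valuations with three distinct scores.
\end{theorem}

Thus three types already give a price of order $n^{1/(1-p)}$, which is the binary additive bound with $r$ replaced by $n$. The construction uses two different positive scores, and the last part of Theorem~\ref{thm:main} shows that this is necessary. For matroids, we can remove the constant factor from that part altogether.

\begin{restatable}[\textbf{Isomorphic matroids}]{theorem}{thmmatroid}\label{thm:matroid}
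For every real $p\le1$ and $r\ge2$, the PoE for congruent binary submodular valuations with $r$ types is exactly $\Phi_p(r-1)$. It equals the PoE for the subclass of binary additive valuations.
\end{restatable}

Finally, congruence cannot be weakened to normalisation.

\begin{restatable}{proposition}{propnorm}\label{prop:normalised}
For every real $p<1$, the PoE with two types of normalised valuations is unbounded, both for additive and for binary submodular valuations.
\end{restatable}

\citet{BMSV23} left open whether the number of types bounds the PoE for binary submodular valuations when $p<0$. Proposition~\ref{prop:normalised} shows that it does not under normalisation, and Theorem~\ref{thm:matroid} shows that it does under congruence.

\subsection*{Related Work}

The price of fairness goes back to \citet{BFT11} and \citet{CKKK12}. \citet{BLMS21} and \citet{BBS20} studied it for relaxations of envy-freeness. Approximate equitability was studied by \citet{GMT14} and \citet{FSVX19}. For normalised additive valuations, \citet{SCD23} placed its utilitarian price between $n-1$ and $3n$ and showed that its egalitarian price is $1$. The closest work is that of \citet{BMSV23}. We take from it the parameters $r$ and rank, the expression in~\eqref{eq:phi}, and the plan of separating the agents who lose value under truncation from those who do not. We know of no earlier upper bound on the PoE in terms of $r$ beyond binary additive valuations, apart from the case of identical agents.

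Common scoring vectors have been studied for welfare maximisation \citep{DS15,BBL17} and for maximin shares \citep{BL16}. Setting aside one good per agent and dividing the rest separately is a standard device in approximating $p$-mean welfare; see, for example, \citet{BBKS20}. Our subadditive bounds use a lemma of \citet{F25} on overlapping bundles, and the existence of constant-factor maximin share allocations. The latter is due to \citet{GHSSY22} for XOS valuations, which include additive and submodular ones. It was extended to subadditive valuations in recent preprints of \citet{NPS26} and \citet{FF26}.

\section{Preliminaries}

\paragraph{Problem instance.}
There is a set $N$ of $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$ and $v_i(M)>0$. We write $v_i(g)$ for $v_i(\{g\})$ and put $\best_i(S):=\max_{g\in S}v_i(g)$, with $\best_i(\emptyset)=0$. Agents with the same valuation have the same \emph{type}.

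\paragraph{Classes of valuation functions.}
A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$, and \emph{additive} if $v(S)=\sum_{g\in S}v(g)$ for all $S$. It is \emph{binary submodular} if it is the rank function of a matroid, and \emph{binary additive} if it is additive with $v(g)\in\{0,1\}$. Every valuation in this paper is subadditive. The \emph{rank} of an additive instance is the rank of the matrix $(v_i(g))_{i,g}$; it is at most the number of types.

\paragraph{Congruence.}
The valuations are \emph{normalised} if $v_i(M)$ does not depend on $i$. They are \emph{congruent} if for all $i,j\in N$ there is a permutation $\pi$ of $M$ with $v_j(\pi(S))=v_i(S)$ for all $S\subseteq M$. Congruent agents have the same sorted list $w_1\ge w_2\ge\cdots$ of values for single goods, where we put $w_j=0$ for $j>m$. For every $d\ge1$, they also have the same \emph{maximin share} \citep{B11} with $d$ parts,
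\[
\mu(d):=\max_{(S_1,\dots,S_d)}\ \min_{j}\,v_i(S_j).
\]
Here the maximum is over partitions of $M$ into $d$ possibly empty bundles. The function $\mu$ is nonincreasing, and no agent has $d$ disjoint bundles each worth more than $\mu(d)$.

\paragraph{Allocations and fairness.}
A \emph{partial allocation} $A$ gives disjoint bundles $A_i$ to the agents. It is an \emph{allocation} if the bundles cover $M$. It is \emph{EQ1} if for all $i,j$ with $A_j\neq\emptyset$ there is a good $g\in A_j$ with $v_i(A_i)\ge v_j(A_j\setminus\{g\})$.

\paragraph{Welfare and the price of equity.}
For a nonnegative vector $x$ with $l$ entries, let $\Wp(x):=(\frac1l\sum_ix_i^p)^{1/p}$. At $p=0$ this means the geometric mean, and for $p\le0$ it is $0$ if some entry is $0$. We write $x_P$ for the restriction of $x$ to a set $P$, and $\Wp(A)$ for the $p$-mean of the values $v_i(A_i)$. The PoE of an instance is
\[
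\frac{\max_A\Wp(A)}{\max_{B\text{ is EQ1}}\Wp(B)},
\]
and the PoE of a class is the supremum over its instances. For $p\le0$, we admit only instances in which the numerator is positive.

\subsection{Some properties of $p$-mean welfare}

Substituting $\alpha=t/(t+s)$ in~\eqref{eq:phi} shows that $\Phi_p(s)$ is the supremum, over $\alpha\in(0,1)$, of the $p$-mean of $1$ and $s\alpha/(1-\alpha)$ with weights $\alpha$ and $1-\alpha$. Hence $\Phi_p(s)$ is nondecreasing in $p$ and in $s$. Moreover, for $p\le1$ and $c\ge1$,
\[
1\le\Phi_p(s)\le\Phi_1(s)=1+s,\qquad\Phi_p(cs)\le c\,\Phi_p(s).
\]
The following estimate is proved in Appendix~\ref{app:growth}.

\begin{claim}\label{clm:growth}
For $p\in[0,1]$ and $s\ge1$, we have $\Phi_p(s)=\Theta\big(s(p+1/\ln(s+1))\big)$, with absolute constants.
\end{claim}

The next lemma is how $\Phi_p$ enters our upper bounds.

\begin{lemma}\label{lem:groups}
Let $p\le1$ and $s>0$, and partition $N$ into $P\ne\emptyset$ and $L$. Let $x,h\in\mathbb R^N_{\ge0}$ be positive on $L$, and positive everywhere if $p\le0$. If
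\[
\Wp(x_P)\le\Wp(h_P)\qquad\text{and}\qquad\sum_{i\in L}x_ih_i^{p-1}\le s\sum_{i\in P}h_i^p,
\]
then $\Wp(x)\le\Phi_p(s)\,\Wp(h)$.
\end{lemma}

\begin{proof}
We may assume $L\ne\emptyset$. Replacing $x_P$ by $h_P$ does not decrease $\Wp(x)$, so assume $x_P=h_P$. Then $\Wp(x)/\Wp(h)$ is the $p$-mean of the ratios $x_i/h_i$, over the agents with $h_i>0$, with weights proportional to $h_i^p$. Let $\alpha\in(0,1)$ be the total weight of $P$. The ratios on $P$ equal $1$. By hypothesis, the ratios on $L$ have weighted arithmetic mean at most $s\alpha/(1-\alpha)$. Since $p\le1$, the same bound holds for their weighted $p$-mean.
\end{proof}

\subsection{Two results on subadditive valuations}

Neither of the following results assumes congruence.

\begin{proposition}[\citealp{NPS26}, Theorem 1; \citealp{FF26}, Corollary 1.1]\label{prop:mms}
Every instance with $n$ agents and monotone subadditive valuations has an allocation that gives each agent at least $1/9$ of her maximin share with $n$ parts.
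\end{proposition}

\begin{proposition}[\citealp{F25}, Theorem 1, as stated by \citealp{FF26}, Lemma 3.2]\label{prop:feige}
Let $u_1,\dots,u_n$ be monotone subadditive valuations, and let $S_1,\dots,S_n$ be bundles such that each good lies in at most two of them. Then there are disjoint sets $S_i'\subseteq S_i$ with
\[
u_i(S_i')\ge\tfrac12\Big(u_i(S_i)-\max_{g\in S_i}u_i(g)\Big)\quad\text{for all }i,
\]
where an empty maximum is $0$.
\end{proposition}

\section{Truncated Allocations for Subadditive Valuations}

We first record what an agent can keep when an allocation is made EQ1. The argument combines truncation with the greedy rule of \citet{GMT14}.

\begin{lemma}\label{lem:truncate}
Let $C$ be a partial allocation with $v_i(C_i)\ge\theta$ for all $i$. Then there is an EQ1 allocation $B$ with $v_i(B_i)\ge\max\{\theta,\best_i(C_i)\}$ for all $i$.
\end{lemma}

\begin{proof}
Each agent with $C_i\ne\emptyset$ takes her best good in $C_i$, and then takes further goods of $C_i$ as long as her value is below $\theta$. Everyone now has value at least $\theta$. Removing the last good taken leaves a bundle that is empty or worth less than $\theta$, so this partial allocation is EQ1. Give the remaining goods, one at a time, to an agent whose current value is smallest. Each such step preserves EQ1 and lowers no value.
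\end{proof}

In particular, the egalitarian PoE is always $1$, so we consider only real $p$.

To bound what truncation costs, we use the following operation. To \emph{cut a bundle at level $\tau\ge0$} for agent $i$, repeatedly remove an inclusion-minimal subset worth more than $\tau$. We call these subsets \emph{pieces}. What remains at the end is worth at most $\tau$. By minimality and subadditivity, every piece $S$ satisfies
\begin{equation}\label{eq:piece}
\tau<v_i(S)\le\tau+v_i(g)\qquad\text{for all }g\in S.
\end{equation}
Below, $x^0$ means $1$ for every $x\ge0$.

\begin{lemma}\label{lem:count}
Suppose that the valuations are congruent, and let $p\in[0,1]$, $D\ge1$ and $\tau\ge\mu(D)$. Let the agents of a set $L$ hold disjoint bundles $C_i$ with $v_i(C_i)>\tau$, and put $h_i:=\max\{\tau,\best_i(C_i)\}$. Then
\[
\sum_{i\in L}v_i(C_i)\,h_i^{p-1}\le3k\sum_{j=1}^D\max\{\tau,w_j\}^p,
\]
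where $k$ is the number of types in $L$. For additive valuations, $k$ may instead be the rank of the instance.
\end{lemma}

\begin{proof}
Each $h_i$ is positive by subadditivity. Write $Y:=\sum_{j\le D}\max\{\tau,w_j\}^p$.

Cut each $C_i$ at level $\tau$. In each piece $S$ choose a good $g_S$, and let $y_S:=\max\{\tau,v_i(g_S)\}\le h_i$. The bundle $C_i$ has at least one piece, so~\eqref{eq:piece} gives $v_i(C_i)\le\tau+\sum_S2y_S\le3\sum_Sy_S$. Hence
\[
v_i(C_i)\,h_i^{p-1}\le3\sum_{S\text{ a piece of }C_i}y_S^p .
\]
As $\tau\ge\mu(D)$, the agents of one type have fewer than $D$ pieces in total. The goods $g_S$ are distinct, so the sum of $y_S^p$ over these pieces is at most $Y$. Summing over the types proves the first statement.

Now let the instance be additive with rank $k$. Choose a set $J$ of $k$ rows of the valuation matrix that span a parallelepiped of maximum $k$-dimensional volume; this is a barycentric spanner in the sense of \citet{AK08}. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus $v_i(g)\le\sum_{j\in J}v_j(g)$ for all $i$ and $g$.

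Define $\varphi(0):=0$ and $\varphi(x):=x\max\{\tau,x\}^{p-1}$ for $x>0$. This function is nondecreasing, and it is subadditive because $\varphi(x)/x$ is nonincreasing. Therefore
\[
\sum_{i\in L}v_i(C_i)h_i^{p-1}\le\sum_{i\in L}\sum_{g\in C_i}\varphi(v_i(g))\le\sum_{j\in J}\sum_{g\in M}\varphi(v_j(g))=k\sum_{j=1}^m\varphi(w_j).
\]
Let $b<D$ be the number of scores $w_j$ that exceed $\tau$. For any one agent, cutting the set of her other goods at level $\tau$ gives at most $D-b-1$ pieces, each worth at most $2\tau$. So $\sum_{j>b}w_j\le2\tau(D-b)$, and
\[
\sum_{j=1}^m\varphi(w_j)\le\sum_{j\le b}w_j^p+2(D-b)\tau^p\le2Y.\qedhere
\]
\end{proof}

\section{Lower Bounds on the PoE}

\subsection{Binary additive valuations}

We start with the disjoint instance of \citet{BMSV23}, modified to have several agents of each type.

\begin{proposition}\label{prop:binary}
For real $p\le1$ and $r\ge2$, the PoE for congruent binary additive valuations with $r$ types is at least $\Phi_p(r-1)$.
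\end{proposition}

\begin{proof}
In~\eqref{eq:phi}, it suffices to consider rational $t=x/y\ge1$. Take $x$ agents of type $1$ and $y$ agents of each of the other $s=r-1$ types. Each type approves its own block of $xyz$ goods, where $z$ is a positive integer. Dividing each block equally gives welfare $yz$ times the expression under the supremum in~\eqref{eq:phi}. In any allocation, some agent of type $1$ has value at most $yz$. Hence all values in an EQ1 allocation are at most $yz+1$. Now let $z\to\infty$.
\end{proof}

\subsection{Scoring vectors and $p<0$}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:negative}]
Let $q:=-p$. Both constructions have an integer parameter $\Lambda\ge1$ and use the scores $0$, $1$ and $H$, where $H$ is a sufficiently large integer. Put $x:=\lceil\Lambda^q\rceil\le2\Lambda^q$. The named sets of goods are disjoint, and unspecified values are $0$.

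\medskip\noindent\textbf{Case I: $r\ge3$.}
Let $W:=\lfloor n/4\rfloor$. There is a good $g_0$, there are sets $M_1,M_2$ of $W$ goods each, and there are sets $M_3,\dots,M_r$ of $W+1$ goods each. The agents are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Type & Number of agents & Score $H$ & Score $1$\\
\hline
$1$ & $W+1$ & $M_1$ & $M_2\cup\{g_0\}$\\
$2$ & $W$ & $M_2$ & $M_1\cup\{g_0\}$\\
$j\ge3$ & at most $\lfloor(W+1)/\Lambda\rfloor$ each, $x$ in total & $M_1$ & $M_j$\\
\hline
\end{tabular}
\end{center}
Every type has $W$ scores equal to $H$ and $W+1$ equal to $1$, so the valuations are congruent. We check below that these numbers of agents are consistent.

One allocation gives value $H$ to $2W$ agents, value $1$ to the remaining agent of type $1$, and value $\Lambda$ to the $x$ agents of types $j\ge3$. For large $H$, the sum of the $p$th powers of its values is
\[
2WH^{-q}+1+x\Lambda^{-q}\le3x\Lambda^{-q}.
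\]
Now take an EQ1 allocation with positive welfare. The $2W+1$ agents of types $1$ and $2$ value only the $2W+1$ goods of $M_1\cup M_2\cup\{g_0\}$, so each of them gets exactly one of these goods. The holder of $g_0$ has value $1$. The other $x$ agents hold no good of score $H$, so EQ1 limits their values to $2$. The sum of $p$th powers is thus at least $x2^{-q}$, and the PoE is at least $\Lambda/(2\cdot3^{1/q})$.

It remains to choose $\Lambda$. Let $T$ be the minimum in the theorem, let $\varepsilon:=\min\{1/48,8^{-1/q}\}$, and put $\Lambda:=\lfloor\varepsilon T\rfloor$. If $\Lambda=0$, the trivial lower bound $1$ suffices. Otherwise $\Lambda\ge\varepsilon T/2$ and $n\ge48\Lambda$. We have $x\le2\varepsilon^qn\le n/4$, so there are $2W+1+x\le n$ agents. Also $\Lambda^{1+q}\le rn/48$, so
\[
(r-2)\left\lfloor\frac{W+1}{\Lambda}\right\rfloor\ge\frac r3\cdot\frac n{8\Lambda}\ge2\Lambda^q\ge x .
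\]
Hence the $x$ agents can be distributed among the types $j\ge3$ as required.

\medskip\noindent\textbf{Case II: $r=2$.}
Let $D:=x\Lambda$ and $W:=D^2$. Take sets $M_0,M_1,M_2,M_3$ of sizes $D$, $W$, $W$ and $W+D$. There are $W+1$ agents of type $1$, with score $H$ on $M_1$ and score $1$ on $M_0\cup M_2$. There are $W+x$ agents of type $2$, with score $H$ on $M_2$ and score $1$ on $M_3$. These valuations are congruent.

Give a good of score $H$ to $W$ agents of each type, give $M_0$ to the last agent of type $1$, and give $W/x=\Lambda D$ goods of $M_3$ to each remaining agent. For large $H$, the sum of $p$th powers is at most
\[
2WH^{-q}+D^{-q}+x(\Lambda D)^{-q}\le3x(\Lambda D)^{-q}.
\]

We claim that every allocation leaves some agent with value at most $2D$. Some agent of type $1$ holds no good of $M_1$. If her value exceeds $2D$, she holds more than $D$ goods of $M_2$. Then more than $D$ agents of type $2$ hold no good of $M_2$, and one of them has value at most $(W+D)/D\le2D$. This proves the claim.

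At least $x$ agents of type $2$ hold no good of $M_2$. In an EQ1 allocation, each of them has value at most $2D+1\le3D$. The PoE is therefore at least $\Lambda/3^{1+1/q}$. The number of agents is $2W+x+1\le4D^2\le16\Lambda^{2+2q}$, which gives the stated bound.
\end{proof}

\subsection{Normalised valuations}

\propnorm*

\begin{proof}
For binary submodular valuations, we adapt the example of \citet{BMSV23} by making one type much more numerous than the other. There are $W$ agents who approve the same $W$ goods. There are $x$ further agents with valuation $\min\{W,|S\cap G|\}$, where $G$ consists of $xW$ other goods. Some agent of the first type has value at most $1$, so every EQ1 allocation has welfare at most $2$. On the other hand, we can give value $1$ to each agent of the first type and $W$ to each agent of the second. The welfare of this allocation tends to $W$ as $x\to\infty$, and $W$ is arbitrary.

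For additive valuations and $p<0$, use Case II above. For $p\in[0,1)$, let two agents value the same two goods at $W-1$ and $1$, and let $x$ agents approve the same $W$ other goods, where $x$ divides $W$. The values $(W-1,1,W/x,\dots,W/x)$ are attainable. In an EQ1 allocation, the values are at most $(W,1,2,\dots,2)$, up to exchanging the first two agents. As $W\to\infty$, the ratio of these two $p$-means tends to infinity if $p=0$, and to $(1+x^{1-p})^{1/p}$ if $p>0$. The latter is unbounded in $x$.
\end{proof}

\section{Upper Bounds on the PoE for Congruent Subadditive Valuations}

\subsection{Upper bounds in terms of agent types}

\thmmain*

\begin{proof}
Let $k$ be the number of types, or the rank in the additive case, and let $\bar p:=\max\{p,0\}$. Let $A$ be an optimal allocation, and write $a_i:=v_i(A_i)$ and $t_i:=\best_i(A_i)$.

\medskip\noindent\textbf{Step 1: Choosing the level.}
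Put $\sigma_i:=a_i/7$ if $a_i>7t_i$, and $\sigma_i:=0$ otherwise. Number the agents so that $\sigma_1\le\dots\le\sigma_n$.

Cutting $A_1$ at level $\mu(3)$ gives at most two pieces, so $a_1\le3\mu(3)+2t_1$ by~\eqref{eq:piece}. If $\sigma_1>0$, then $t_1<\sigma_1$, and so $7\sigma_1\le3\mu(3)+2\sigma_1$. Thus $\sigma_1\le\mu(3)$ in all cases. We may therefore let $d$ be the largest index with $\sigma_d\le\mu(3d)$. Define
\[
\tau:=\max\{\sigma_d,\mu(3d+3)\},\qquad P:=\{1,\dots,d\},\qquad L:=N\setminus P.
\]
For $i\in L$, the choice of $d$ gives $\sigma_i\ge\sigma_{d+1}>\mu(3d+3)$, so $\sigma_i$ is positive and at least $\tau$. We obtain
\begin{align}
&\mu(6d)\le\tau\le\mu(3d),\label{eq:level}\\
&a_i\le7\max\{\tau,t_i\}&&\text{for }i\in P,\label{eq:P}\\
&a_i>7t_i\ \text{ and }\ a_i\ge7\tau&&\text{for }i\in L.\label{eq:L}
\end{align}

\medskip\noindent\textbf{Step 2: Reserving single goods.}
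For $i\in L$, take a minimal subset of $A_i$ worth at least $(a_i-t_i)/2$. It is worth at most $(a_i+t_i)/2$, so its complement in $A_i$ is also worth at least $(a_i-t_i)/2$. Call these two sets the \emph{halves} of $A_i$.

A \emph{reservation} consists of one half $F_i$ for each $i\in L$, and a set $G_i$ of at most one good for each $i\in P$, such that all these sets are disjoint. Given a reservation, put $h_i:=\max\{\tau,v_i(G_i)\}$ for $i\in P$. We claim that some reservation satisfies both
\begin{equation}\label{eq:reserve}
\Wp(a_P/7)\le\Wp(h_P)\qquad\text{and}\qquad\sum_{i\in P}h_i^{\bar p}\ge\frac12\sum_{j=1}^d\max\{\tau,w_j\}^{\bar p}.
\end{equation}

First choose the halves arbitrarily, and let $G_i$ contain the best good of $A_i$ whenever $A_i\ne\emptyset$. By~\eqref{eq:P}, this reservation satisfies the first inequality. If $p\le0$, the second inequality reads $d\ge d/2$, and we use this reservation.

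If $p>0$, both inequalities are lower bounds on the same quantity $\sum_{i\in P}h_i^p$. It therefore suffices to find a reservation satisfying the second one, and to take the better of the two. Choose each half uniformly at random, and let $R$ be the set of goods outside the chosen halves. Every good lies in $R$ with probability at least $1/2$. Add to $R$ a further $d$ dummy goods of value $0$. The agents of $P$ now pick their best remaining good of $R$ in a uniformly random order, where picking a dummy means $G_i=\emptyset$.

Let $\psi(x):=\max\{\tau,x\}^p$, and let $y_{ij}$ be agent $i$'s $j$th highest value for a good of $R$. If she picks in position $j$, she gets at least $y_{ij}$. Hence
\[
\mathbb E\Big[\sum_{i\in P}h_i^p\ \Big|\ R\Big]\ge\frac1d\sum_{i\in P}\sum_{j=1}^d\psi(y_{ij}).
\]
The inner sum is at least the sum of $\psi(v_i(g))$ over those of her $d$ best goods overall that lie in $R$. Its expectation is thus at least $\frac12\sum_{j\le d}\psi(w_j)$. So some outcome satisfies the second inequality, which proves the claim. Fix a reservation satisfying~\eqref{eq:reserve}.

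\medskip\noindent\textbf{Step 3: Raising the agents of $P$.}
Let $M':=M\setminus\bigcup_{i\in P}G_i$. By~\eqref{eq:level}, each agent of $P$ has $3d$ disjoint bundles worth at least $\tau$, and at least $2d$ of them lie in $M'$. Apply Proposition~\ref{prop:mms} to the goods $M'$ and two copies of each agent of $P$. This gives each $i\in P$ two bundles $S_i^1,S_i^2\subseteq M'$, each worth at least $\tau/9$, and all $2d$ bundles are disjoint. For $i\in P$, define
\[
S_i:=S_i^1\cup S_i^2,\qquad u_i(S):=\min\{\tau/9,\,v_i(S\cap S_i^1)\}+\min\{\tau/9,\,v_i(S\cap S_i^2)\}.
\]
The function $u_i$ is monotone and subadditive. It satisfies $u_i\le2v_i$ and $u_i(S_i)=2\tau/9$, and $u_i(g)\le\tau/9$ for every good $g$. For $i\in L$, let $S_i:=F_i$ and $u_i:=v_i$.

Each good lies in at most two of the sets $S_i$, so Proposition~\ref{prop:feige} provides disjoint sets $S_i'\subseteq S_i$. None of them contains a reserved good. Put $C_i:=S_i'\cup G_i$ for $i\in P$ and $C_i:=S_i'$ for $i\in L$. Then $C$ is a partial allocation. For $i\in P$ we have $v_i(C_i)\ge u_i(S_i')/2\ge\tau/36$. For $i\in L$, using~\eqref{eq:L},
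\begin{equation}\label{eq:keep}
v_i(C_i)\ge\frac12\left(\frac{a_i-t_i}{2}-t_i\right)=\frac{a_i-3t_i}{4}>\frac{a_i}{7}\ge\tau .
\end{equation}
Put $h_i:=\max\{\tau,\best_i(C_i)\}$ for $i\in L$. By Lemma~\ref{lem:truncate} with $\theta=\tau/36$, there is an EQ1 allocation $B$ with $v_i(B_i)\ge h_i/36$ for all $i\in N$.

\medskip\noindent\textbf{Step 4: Bounding the loss.}
By~\eqref{eq:level} and~\eqref{eq:keep}, Lemma~\ref{lem:count} applies to the bundles $(C_i)_{i\in L}$ with $D=6d$ and exponent $\bar p$. Together with~\eqref{eq:reserve}, it gives
\begin{equation}\label{eq:final}
\sum_{i\in L}\frac{a_i}{7}\,h_i^{\bar p-1}\le3k\sum_{j=1}^{6d}\max\{\tau,w_j\}^{\bar p}\le18k\sum_{j=1}^{d}\max\{\tau,w_j\}^{\bar p}\le36k\sum_{i\in P}h_i^{\bar p}.
\end{equation}
For $p\in[0,1]$ we have $\bar p=p$. Suppose instead that $p<0$ and all single goods have value $0$ or $1$. The bundles $A_i$ for $i\in P$ and $C_i$ for $i\in L$ have positive value, so each contains a good worth $1$ to its owner. Hence every $h_i$ equals $\max\{\tau,1\}$, and the outer inequality in~\eqref{eq:final} also holds with $p$ in place of $\bar p$.

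In both cases, Lemma~\ref{lem:groups} with $x=a/7$ yields
\[
\Wp(A)\le7\,\Phi_p(36k)\,\Wp(h)\le252\,\Phi_p(36k)\,\Wp(B).
\]
The order of growth for $p\in[0,1]$ follows from Claim~\ref{clm:growth}.
\end{proof}

\subsection{Upper bounds for $p<0$}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:negative}]
Let $q:=-p$. Let $A$ be optimal, with values $a_i>0$, and define
\[
\ell:=\min_ia_i,\qquad\tau:=\max\{\ell,\mu(2n)\},\qquad h_i:=\max\{\tau,\best_i(A_i)\}.
\]
There is an EQ1 allocation $B$ with $v_i(B_i)\ge h_i/9$ for all $i$. If $\tau=\ell$, apply Lemma~\ref{lem:truncate} to $A$. Otherwise, let each agent keep the best good of $A_i$. Among the other goods, each agent still has $n$ disjoint bundles worth at least $\tau$. Divide these goods by Proposition~\ref{prop:mms}, and then apply Lemma~\ref{lem:truncate}.

Let $\lambda_i:=a_i/h_i$. If $a_i\le\tau$, then $\lambda_i\le1$. Apply Lemma~\ref{lem:count}, with exponent $0$ and $D=2n$, to the other agents, first one at a time and then together. This gives
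\[
\lambda_i\le6n\quad\text{for all }i,\qquad\sum_i\lambda_i\le7rn.
\]
Put $\omega_i:=a_i^{-q}/\sum_ja_j^{-q}$ and $z_i:=\omega_i\lambda_i^q=h_i^{-q}/\sum_ja_j^{-q}$. Then
\[
\left(\frac{\Wp(a)}{\Wp(h)}\right)^q=\sum_iz_i .
\]
Since $\sum_i\omega_i=1$, this sum is at most $(6n)^q$. Since $h_i\ge\ell$, each $z_i$ is at most $1$, so the sum is also at most $n$. Using $z_i\le1$ again, and then H\"older's inequality,
\[
\sum_iz_i\le\sum_iz_i^{1/(1+q)}=\sum_i\omega_i^{1/(1+q)}\lambda_i^{q/(1+q)}\le(7rn)^{q/(1+q)}.
\]
The PoE is therefore at most $9\min\{(7rn)^{1/(1+q)},\,n^{1/q},\,6n\}$.
\end{proof}

\section{PoE Bounds for Congruent Binary Submodular Valuations}

For binary submodular valuations, a \emph{leximin} allocation maximises $\Wp$ for every $p\le1$ \citep{BCIZ21,BMSV23}. This is an allocation whose vector of values, sorted in increasing order, is lexicographically largest.

Call $c\in\mathbb Z^N_{\ge0}$ \emph{feasible} if some allocation gives each agent $i$ value at least $c_i$. The matroid union theorem \citep[Chapter 42]{S03} states that the union of matroids with rank functions $\rho_i$ has rank $\min_{S\subseteq M}\big(|S|+\sum_i\rho_i(M\setminus S)\big)$. Applying it to $\rho_i=\min\{c_i,v_i\}$ shows that $c$ is feasible if and only if
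\begin{equation}\label{eq:union}
\sum_{i\in X}\big(c_i-v_i(M\setminus S)\big)\le|S|\qquad\text{for all }X\subseteq N,\ S\subseteq M.
\end{equation}
We find a constraint that holds back a poorest agent, by a standard tight-set argument (compare \citealp{Fu80}). We then use congruence to copy it to every other type.

\thmmatroid*

\begin{proof}
By Proposition~\ref{prop:binary}, it suffices to prove the upper bound. Let $s:=r-1$, and let $a$ be the vector of values of a leximin allocation. Let $j$ be an agent with the smallest value $\ell$, and put
\[
\lambda:=\ell+1,\qquad P:=\{i:a_i\le\lambda\},\qquad L:=N\setminus P .
\]
Write $e_i$ for the $i$th unit vector. By the leximin property, $a+e_j$ is infeasible, and so is $a+e_j-e_i$ for every $i\in L$. In particular, no agent $i\in L$ has the type of $j$, since the matroid exchange axiom would then make $a+e_j-e_i$ feasible.

Let $\delta(X,S):=|S|-\sum_{i\in X}(a_i-v_i(M\setminus S))$ be the slack of $a$ in~\eqref{eq:union}. It is a nonnegative integer, and we call $(X,S)$ \emph{tight} if it is $0$. We have
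\[
\delta(X,S)+\delta(X',S')\ge\delta(X\cup X',S\cup S')+\delta(X\cap X',S\cap S').
\]
This follows term by term, using submodularity of $v_i$ for $i\in X\cap X'$, and monotonicity for agents in exactly one of $X,X'$. Hence tight pairs are closed under coordinatewise intersection.

As $a+e_j$ is infeasible, some tight pair contains $j$. Let $(X,S)$ be the intersection of all such pairs. If $X$ contained an agent $i\in L$, then every tight pair containing $j$ would contain $i$, and $a+e_j-e_i$ would satisfy~\eqref{eq:union}. Thus $X\subseteq P$.

Let $\kappa:=\min_{i\in X}v_i(M\setminus S)$. From $\delta(X\setminus\{j\},S)\ge0=\delta(X,S)$ we get $\kappa\le v_j(M\setminus S)\le\ell$. Therefore
\[
|S|=\sum_{i\in X}\big(a_i-v_i(M\setminus S)\big)\le\sum_{i\in P}(a_i-\kappa).
\]
By congruence, each type has a set of $|S|$ goods whose complement it values at $\kappa$. Apply~\eqref{eq:union} to this set and to the agents of that type in $L$. Summing over the at most $s$ types in $L$ gives
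\[
\sum_{i\in L}(a_i-\kappa)\le s|S|\le s\sum_{i\in P}(a_i-\kappa).
\]
Since $0\le\kappa<\lambda$, we have $x/\lambda\le(x-\kappa)/(\lambda-\kappa)$ for $x\ge\lambda$, and the reverse inequality for $x\le\lambda$. It follows that
\begin{equation}\label{eq:mass}
\sum_{i\in L}a_i\le s\sum_{i\in P}a_i .
\end{equation}

Now reduce each bundle to an independent set of size $h_i:=\min\{a_i,\lambda\}$. The result is EQ1, and it extends to an EQ1 allocation as in Lemma~\ref{lem:truncate}. We have $h_P=a_P$, and~\eqref{eq:mass} gives
\[
\sum_{i\in L}a_ih_i^{p-1}\le s\sum_{i\in P}a_i\lambda^{p-1}\le s\sum_{i\in P}h_i^p .
\]
Lemma~\ref{lem:groups} now yields $\Wp(a)\le\Phi_p(s)\,\Wp(h)$.
\end{proof}

\section{Some Concluding Remarks}

For $p\in[0,1]$, the bounds in terms of agent types do not depend on valuations being binary or additive: they hold, up to a constant, for all congruent subadditive valuations. The proof of Theorem~\ref{thm:main} in fact uses only that the agents agree on the maximin shares $\mu(d)$ and on the sorted values $w_j$. Ordinary normalisation is agreement on $\mu(1)$ alone.

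Two questions remain open. For $p<0$ and two types, we have only placed the PoE between $\Omega(n^{1/(2-2p)})$ and $O(n^{1/(1-p)})$. Also, the constant in Theorem~\ref{thm:main} is large, and we do not know whether any constant is needed for scoring vectors. Is approval exactly the worst scoring vector for Nash welfare?

\appendix
\section{Appendix}

\subsection{A proof of Claim~\ref{clm:growth}}\label{app:growth}

Since $1\le\Phi_p(s)\le1+s$, we may assume $s\ge16$. For the lower bound, we use the same values of $t$ as \citet{BMSV23}. For $p>0$, taking $t=ps$ gives $\Phi_p(s)\ge ps(1+p)^{-1/p}\ge ps/e$. Taking $t=s/\ln s$ gives $\Phi_p(s)\ge\Phi_0(s)\ge t\cdot t^{-t/(t+s)}\ge s/(e\ln s)$.

For the upper bound, $1+s$ suffices when $p>1/4$, and the case $p=0$ follows by monotonicity in $p$. So let $0<p\le1/4$. The function $\alpha+s^p\alpha^p(1-\alpha)^{1-p}$ is concave in $\alpha$. Its derivative at $1/2$ is $1-s^p(1-2p)$, which is at most $0$ because $16^{-p}\le1-2p$ on $[0,1/4]$. We may therefore restrict the supremum to $\alpha\le1/2$, that is, to $t\le s$.

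For $t\le\sqrt s$, the expression in~\eqref{eq:phi} is at most $\sqrt s\le s/\ln s$. For $\sqrt s<t\le s$, put $\eta:=p+2/\ln s$. The inequality $1-e^{-y}\ge y/(1+y)$ gives
\[
\frac{1-t^{-p}}{p}\ge\frac1{p+1/\ln t}\ge\frac1\eta .
\]
Since $\alpha=t/(t+s)\ge t/(2s)$, the expression in~\eqref{eq:phi} is
\[
t\big(1-\alpha(1-t^{-p})\big)^{1/p}\le t\,e^{-t/(2s\eta)}\le\frac{2s\eta}{e},
\]
as required.\qed

\subsection{Instances in which some agent must get value zero}\label{app:zero}

Let $p\le0$, and suppose that the largest number of agents who can simultaneously receive positive value is $n_+<n$. Following \citet{BMSV23}, one can then define welfare as the $p$-mean of the $n_+$ largest values. Theorems~\ref{thm:main} and~\ref{thm:matroid} remain true when such instances are admitted. We make no such claim for the upper bound in Theorem~\ref{thm:negative}.

For Theorem~\ref{thm:main}, let $N_+$ be the set of $n_+$ agents with positive value in the optimal allocation $A$. Run Steps 1--3 with the first reservation, so that $a_i/7\le h_i$ for each $i\in P$. Step 3 gives every agent value at least $\tau/36$, so $\tau=0$.

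Let $b\ge1$ be the number of positive scores $w_j$, and consider the $b$ goods that have positive value for a fixed agent outside $N_+$. Each of them must be the only good of positive value in the bundle of an agent of $N_+$. Otherwise, transferring it would increase the number of agents with positive value. These $b$ owners have $a_i=t_i$, so they lie in $P\cap N_+$. As $\mu(2b)=0$, Lemma~\ref{lem:count} with exponent $0$ and $D=2b$ gives
\[
\sum_{i\in L}\frac{a_i}{7h_i}\le6kb\le6k\,|P\cap N_+| .
\]
Using this in place of~\eqref{eq:final}, the rest of Step 4 applies to the agents of $N_+$.

For Theorem~\ref{thm:matroid}, a leximin allocation is still optimal under this convention \citep{BMSV23}. Agents with value $0$ contribute nothing to~\eqref{eq:mass}, so Lemma~\ref{lem:groups} applies to the remaining agents.

\end{document}
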